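\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
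\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{A Simple Proof for Learning Intersections of Two Margin\\
Halfspaces under Factorizable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Ma, Ren and Tzamos (COLT 2025) proved that an intersection of
two halfspaces in $\R^d$ with margin $\gamma$ can be learned in
$\poly(d,1/\gamma)$ time whenever the projections of the data onto the
relevant plane and onto its orthogonal complement are independent. Their proof
combines a duality analysis of planar moment tensors, a spectral algorithm, a
non-convex optimization algorithm, and boosting.

We give a short, self-contained proof of the full theorem. The main
observation is that the required moment structure is one-dimensional: it
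follows from two elementary inequalities along the normal of the halfspace that
rejects more of the negative examples. After centering, all the moments
involved fit into one random block-diagonal matrix. The learner computes
eigenvectors of this matrix and then runs the Perceptron algorithm once.
\end{abstract}

\section{Introduction}

A halfspace labels a point $\bx\in\R^d$ by the sign of an affine function of
$\bx$. When the examples lie in the unit ball and stay at distance $\gamma$
from the boundary, the Perceptron algorithm learns a halfspace in time
polynomial in $d$ and $1/\gamma$~\cite{Ros58,Nov62}. No such guarantee is known
for an intersection of two halfspaces. The margin assumption alone gives
quasi-polynomial time~\cite{KS08}, and the classical polynomial-time algorithms
need a symmetric, uniform or log-concave marginal~\cite{Bau90,BK97,Vem10}.

Diakonikolas, Ma, Ren and Tzamos~\cite{DMRT25} obtained polynomial time from a
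margin together with a single independence assumption. The purpose of this
paper is to give a simple proof of their theorem. We begin by recalling their
setting. We write $\B^d$ for the closed Euclidean unit ball, and $\bx_V$ for
the orthogonal projection of $\bx$ onto a subspace $V$.

\begin{definition}[The Learning Problem]\label{def:problem}
Let $V\subseteq\R^d$ be an unknown plane through the origin, and let
$W=V^\perp$. Let $\ell_1(\bx)=\bu^*\cdot\bx+t_1$ and
$\ell_2(\bx)=\bv^*\cdot\bx+t_2$, for unknown unit vectors $\bu^*,\bv^*\in V$
and unknown $t_1,t_2\in\R$. The learner is given $\gamma\in(0,1]$ and
independent examples $(\bx,y)$ from a distribution $D$ on
$\B^d\times\{\pm1\}$ with the following properties.
\begin{enumerate}[leftmargin=*,nosep]
\item (Realizability) Almost surely, $y=+1$ if and only if both $\ell_1(\bx)$
and $\ell_2(\bx)$ are positive.
\item (Margin) Almost surely, $|\ell_1(\bx)|\ge\gamma$ and
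$|\ell_2(\bx)|\ge\gamma$.
\item (Factorizability) The random vectors $\bx_V$ and $\bx_W$ are independent.
\end{enumerate}
The error of a hypothesis $h$ is $\err(h)=\Pr_{(\bx,y)\sim D}[h(\bx)\ne y]$.
\end{definition}

We denote by $D^+$ and $D^-$ the distributions of $\bx$ given $y=+1$ and
$y=-1$, and by $\E^+$ and $\E^-$ the corresponding expectations. For matrices,
$\norm{\cdot}_2$ is the operator norm and $\norm{\cdot}_F$ is the Frobenius
norm.

\paragraph{Discussion}
The factorizable model is due to Vempala and Xiao~\cite{VX11}. It places no
regularity condition on either factor. For instance, $\bx_W$ may consist of
many independent copies of $\bx_V$, in which case unlabeled data cannot single
out $V$. The aim is therefore to compute a short \emph{list} of directions that
contains one close to $V$.

\paragraph{Our Contribution and Technical Overview}
We prove the following theorem. It is the main result of~\cite{DMRT25}
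(Theorem~1.3 in the arXiv version, whose numbering we use), with an explicit
sample bound.

\begin{theorem}[Main Result]\label{thm:main}
Let $\eps,\delta\in(0,1)$. There is an algorithm that, on every instance of
Definition~\ref{def:problem}, uses at most
\[
n=O\bigl(d^5\gamma^{-8}\eps^{-1}\log^2(d/\delta)\bigr)
\]
examples and $\poly(n,d)$ time, and with probability at least $1-\delta$
returns a hypothesis $\hat h:\B^d\to\{\pm1\}$ with $\err(\hat h)\le\eps$. The
hypothesis can be evaluated in polynomial time.
\end{theorem}

We keep the three stages of~\cite{DMRT25}: show that some low-order moment on
$V$ is large, use it to find a direction near $V$, and cut space into bands
along that direction. Each stage becomes simpler.

\emph{The structural result is one-dimensional.} The proof in~\cite{DMRT25}
works with the whole wedge in $V$. It shows that the class covariances are well
conditioned, whitens the data, parametrizes the wedge by its angle, and builds
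dual solutions to two perturbed linear programs. We look only at an affine form
$\ell\in\{\ell_1,\ell_2\}$ that is negative with probability at least $1/2$
under $D^-$. A mean is always within one standard deviation of a
median~\cite{HS32}, so under $D^-$ the standard deviation of $\ell$ exceeds its
mean. Under $D^+$ the form $\ell$ is nonnegative, and a nonnegative variable
whose standard deviation exceeds its mean must be skewed. Hence, along one
normal, the classes differ in mean, or they differ in variance, or the positive
class is skewed. The quantitative version takes a few lines, and gives a bound
of order $\gamma^3$ where \cite[Theorem~2.2]{DMRT25} has $\gamma^{15}$.

\emph{One matrix covers all three alternatives.} The algorithm of~\cite{DMRT25}
tests whether the class moments match. It uses a random contraction of the
third moment tensor if they do, and gradient descent on the sphere if they do
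not. We center the data at the positive mean. The first two moment differences
are then supported exactly on $V$, so they can be added to the random
contraction without disturbing its block structure. This removes the test, its
hierarchy of tolerances, and all of the non-convex optimization.

\emph{The target is one large-margin halfspace over the band features.} We
concatenate the quadratic features of all bands of all candidate directions. A
single run of the Perceptron algorithm then replaces the weak learner,
boosting, and hypothesis selection.

\begin{algorithm}[h]
\caption{Outline of the learner}\label{alg:sketch}
\begin{algorithmic}[1]
\State Estimate the moments of $D^+$ and $D^-$ of degree at most three.
\State List the eigenvectors of the matrix~\eqref{eq:M} for a few Gaussian
vectors $\bg$.
\State Run the Perceptron algorithm on the features~\eqref{eq:Phi} defined by
this list.
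\end{algorithmic}
\end{algorithm}

\subsection{Related Work}

\paragraph{The Original Proof}
The closest work is~\cite{DMRT25}, and we know of no other proof of its
theorem. Besides the overall plan, we take three ideas from it: the cubic
polynomial in~\eqref{eq:pos} (their Lemma~3), the use of the length of a
Gaussian vector to separate eigenvalues (the proof of their Theorem~3.2), and
the fact that the labels in a thin band are given by a quadratic threshold
(their Lemma~5). We prove everything we need about these ideas, and do not
invoke any result of~\cite{DMRT25}. Their lower bound for correlational
statistical queries is a separate theorem, which we do not revisit.

\paragraph{Learning Intersections of Halfspaces}
Without a margin or a distributional assumption, Alman, Patel and
Servedio~\cite{APS26} learn intersections of two halfspaces in time
$2^{\widetilde O(\sqrt d)}$, and Lu~\cite{Lu26} improves this to
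$2^{O(\sqrt d)}$. Patel and Vempala~\cite{PV26} learn intersections of $k$
halfspaces with a margin in time exponential in $\sqrt{d\log(1/\gamma)\log k}$.
These bounds do not imply Theorem~\ref{thm:main}. Passing to the halfspace that
rejects the most negative examples is a standard step, used for example
in~\cite{PV26}. A comparison of the first two class moments along one normal
also appears in~\cite[Lemma~3]{Lu26}, with a different conclusion.

\paragraph{Moment Methods and Independent Subspaces}
Diagonalizing a random contraction of a tensor goes back to Jennrich's
algorithm~\cite{Har70}. Random linear combinations are also a standard tool for
simultaneous diagonalization and block diagonalization~\cite{MKKK10,HK24}, and
the latter underlies independent subspace analysis~\cite{The06}. Differences of
class means and class covariances are classical estimators of a relevant
subspace; see Cook and Lee~\cite{CL99}.

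\paragraph{Organization}
Sections~\ref{sec:structure}, \ref{sec:direction} and~\ref{sec:local} treat the
three stages, with full proofs. Appendix~\ref{app:prelim} states the textbook
facts that we use. Appendix~\ref{app:main} gives the complete algorithm and
deduces Theorem~\ref{thm:main}. In Sections~\ref{sec:structure}
and~\ref{sec:direction} we assume that both labels have positive probability;
otherwise the algorithm returns a constant.

\section{A One-Dimensional Structural Result for Intersections of Two
Halfspaces}\label{sec:structure}

From now on, $\bz=\bx-\E^+\bx$ denotes an example centered at the
\emph{positive} mean, whatever its label. The result of this section does not
use factorizability.

\begin{theorem}\label{thm:structure}
There is $\bu\in\{\bu^*,\bv^*\}$ such that $Z=\bu\cdot\bz$ satisfies
\[
\max\bigl\{\,\E^+Z^3,\ \ \E^-Z^2-\E^+Z^2,\ \ (\E^-Z)^2\,\bigr\}\ \ge\ \gamma^3/4 .
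\]
\end{theorem}

The proof bounds the second moment of $Z$ from above on the positive class and
from below on the negative class.

\begin{proof}
Almost every negative example has $\ell_1(\bx)\le-\gamma$ or
$\ell_2(\bx)\le-\gamma$. By symmetry, assume that the first event has
probability at least $1/2$ under $D^-$. Take $\bu=\bu^*$ and
$\alpha=\E^+\ell_1(\bx)\ge\gamma$, so that $\ell_1(\bx)=Z+\alpha$.

Under $D^+$ we have $Z+\alpha\ge0$ and $\E^+Z=0$. Therefore
\begin{equation}\label{eq:pos}
0\ \le\ \frac1\alpha\,\E^+\bigl[(Z+\alpha)(Z-\alpha)^2\bigr]
\ =\ \frac{\E^+Z^3}{\alpha}-\E^+Z^2+\alpha^2 .
\end{equation}
Under $D^-$ we have $Z-\alpha\le-(2\alpha+\gamma)$ with probability at least
$1/2$. Therefore
\begin{equation}\label{eq:neg}
2\alpha^2+2\alpha\gamma\ \le\ \tfrac12(2\alpha+\gamma)^2\ \le\
\E^-(Z-\alpha)^2\ =\ \E^-Z^2-2\alpha\,\E^-Z+\alpha^2 .
\end{equation}
When we add~\eqref{eq:pos} and~\eqref{eq:neg}, the terms in $\alpha^2$ cancel.
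Dividing by $\alpha$ gives
\[
2\gamma\ \le\ \frac{\E^+Z^3}{\alpha^2}+\frac{\E^-Z^2-\E^+Z^2}{\alpha}-2\,\E^-Z .
\]
If the conclusion failed, then, since $\alpha\ge\gamma$ and $\gamma\le1$, the
right side would be at most $\gamma/4+\gamma^2/4+\gamma^{3/2}<2\gamma$. This is
a contradiction.
\end{proof}

\section{Relevant Direction Extraction from a Single Random Matrix}
\label{sec:direction}

We now place the three quantities of Theorem~\ref{thm:structure} in one
symmetric $d\times d$ matrix. Let $\bmm=\E^-\bz$. For
$\bg=(\ba,b,c)\in\R^d\times\R\times\R$, define
\begin{equation}\label{eq:M}
M(\bg)=\E^+\bigl[(\ba\cdot\bz)\,\bz\bz^\top\bigr]
+b\,\bigl(\E^-\bz\bz^\top-\E^+\bz\bz^\top\bigr)+c\,\bmm\bmm^\top .
\end{equation}
This matrix is linear in $\bg$, and it can be estimated without knowing $V$.

\begin{theorem}\label{thm:direction}
Let $\eta=2^{-13}\gamma^4/d$ and $\bg\sim N(0,I_{d+2})$. With probability at
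least $5/8$, the following holds. For every symmetric matrix $M'$ with
$\norm{M'-M(\bg)}_2\le\eta$, every orthonormal eigenbasis of $M'$ contains a
vector $\bw$ with $\norm{\bw_W}_2\le\gamma/8$.
\end{theorem}

The reason is that $M(\bg)$ consists of two independent blocks, one on $V$ and
one on $W$. The block on $V$ is not small, so its dominant eigenvalue is
unlikely to fall near the spectrum of the other block. We first verify the
block structure. Let $U=V\times\R\times\R$, a four-dimensional subspace of
$\R^{d+2}$.

\begin{lemma}\label{lem:block}
If $\bg\in U$, then $M(\bg)$ maps $V$ into $V$ and vanishes on $W$. If
$\bg\in U^\perp$, then $M(\bg)$ maps $W$ into $W$ and vanishes on $V$.
\end{lemma}

\begin{proof}
The label is a function of $\bx_V$, so $\bx_W$ is independent of $(\bx_V,y)$.
Thus $\bz_W$ has the same mean-zero distribution under $D^+$ and $D^-$, and is
independent of $\bz_V$ under both. It follows that
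\[
\bmm\in V,\qquad
\E^-\bz\bz^\top-\E^+\bz\bz^\top=\E^-\bz_V\bz_V^\top-\E^+\bz_V\bz_V^\top .
\]
Now substitute $\bz=\bz_V+\bz_W$ in the first term of~\eqref{eq:M}. Every mixed
term is linear in $\bz_V$ or linear in $\bz_W$. Under $D^+$ these vectors are
independent and both have mean zero, so the mixed terms vanish:
\[
\E^+\bigl[(\ba\cdot\bz)\bz\bz^\top\bigr]
=\E^+\bigl[(\ba_V\cdot\bz_V)\bz_V\bz_V^\top\bigr]
+\E^+\bigl[(\ba_W\cdot\bz_W)\bz_W\bz_W^\top\bigr].
\]
The lemma follows, because $\ba_W=\bzero$ on $U$, while $\ba_V=\bzero$ and
$b=c=0$ on $U^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direction}]
Write $\bg=R\bth+\bg'$, where $R=\norm{\bg_U}_2$, the vector $\bth$ is uniform
on the unit sphere of $U$, and $\bg'\in U^\perp$. These three variables are
independent. Since $\dim U=4$, the radius $R$ has density
$\frac12r^3e^{-r^2/2}$, and the inner product of $\bth$ with a fixed unit
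vector of $U$ has density $\frac2\pi\sqrt{1-t^2}$. Both densities are at most
$1$. By Lemma~\ref{lem:block}, $M(\bg)$ acts as $R\,M(\bth)$ on $V$ and as
$M(\bg')$ on $W$.

Let $\bu\in V$ be given by Theorem~\ref{thm:structure}. The three quantities in
that theorem are the values of the linear form $\bth\mapsto\bu^\top M(\bth)\bu$
at the unit vectors $(\bu,0,0)$, $(\bzero,1,0)$ and $(\bzero,0,1)$ of $U$. This
form therefore has norm at least $\gamma^3/4$ on $U$. Hence, except with
probability $1/4$, we have $|\bu^\top M(\bth)\bu|\ge\gamma^3/32$. In that case
$M(\bth)$ has an eigenvalue $\lambda$ on $V$ with $|\lambda|\ge\gamma^3/32$.

Fix such a $\bth$, fix $\bg'$, and put $\xi=\gamma^3/(512d)$. The eigenvalue
$R\lambda$ of $M(\bg)$ has density at most $32/\gamma^3$. Except with
probability $d\cdot2\xi\cdot32/\gamma^3=1/8$, it is at distance at least $\xi$
from every eigenvalue of $M(\bg')$ on $W$. The two exceptional events have
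total probability at most $3/8$. Assume that neither occurs.

By Weyl's inequality (Fact~\ref{fact:weyl}), an orthonormal eigenbasis of $M'$
contains a vector $\bw$ whose eigenvalue is within $\eta$ of $R\lambda$. Then
$\norm{(M(\bg)-R\lambda I)\bw}_2\le2\eta$. Projecting onto $W$, we obtain
\[
\xi\,\norm{\bw_W}_2\ \le\ \norm{(M(\bg')-R\lambda I)\bw_W}_2\ \le\ 2\eta
\ =\ \xi\gamma/8 .\qedhere
\]
\end{proof}

\section{Localization and Learning with a Single Perceptron}\label{sec:local}

It remains to learn from a list $\cO$ of unit vectors, one of which is close to
$V$. This section does not use factorizability. Almost every example with label
$\pm1$ belongs to the corresponding set
\[
X^+=\{\bx\in\B^d:\min(\ell_1(\bx),\ell_2(\bx))\ge\gamma\},\qquad
X^-=\{\bx\in\B^d:\min(\ell_1(\bx),\ell_2(\bx))\le-\gamma\}.
\]
Let $J$ be the set of integers $i$ with $|i|\le\lceil1/\gamma\rceil$, so that
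$|J|\le5/\gamma$. For each unit vector $\bw$, the bands
$B_{\bw,i}=\{\bx\in\B^d: i\gamma\le\bw\cdot\bx<(i+1)\gamma\}$, $i\in J$,
partition $\B^d$. Write $\bar\bx=(\bx,1)\in\R^{d+1}$, and define the feature
vector
\begin{equation}\label{eq:Phi}
\Phi(\bx)=\Bigl(\mathbf 1[\bx\in B_{\bw,i}]\;\bar\bx\bar\bx^\top\Bigr)_{\bw\in\cO,\ i\in J}
\ \in\ \R^{|\cO|\,|J|\,(d+1)^2}.
\end{equation}

\begin{theorem}\label{thm:perceptron}
Suppose that some $\bw\in\cO$ satisfies $\norm{\bw_W}_2\le\gamma/8$. On any
sequence of positive examples from $X^+$ and negative examples from $X^-$, the
Perceptron algorithm with features $\Phi$ makes at most $720\,|\cO|/\gamma^5$
mistakes.
\end{theorem}

Inside a band of $\bw$, one coordinate of $V$ is nearly fixed. By convexity,
the positive points occupy an interval in the other coordinate, and a quadratic
polynomial recognizes an interval.

\begin{lemma}\label{lem:band}
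Let $\bw$ be a unit vector with $\norm{\bw_W}_2\le\gamma/8$, and let $B$ be one
of its bands. There is a matrix $Q$ with $\norm{Q}_F\le3$ such that
$\bar\bx^\top Q\bar\bx\ge\gamma^2/2$ on $B\cap X^+$ and
$\bar\bx^\top Q\bar\bx\le-\gamma^2/2$ on $B\cap X^-$.
\end{lemma}

\begin{proof}
If $B\cap X^+$ is empty, take $Q=-\be_{d+1}\be_{d+1}^\top$. Otherwise, complete
$\bp=\bw_V/\norm{\bw_V}_2$ to an orthonormal basis $\bp,\bp'$ of $V$, and put
$s(\bx)=\bp'\cdot\bx$.

Consider $\bx\in B\cap X^+$ and $\bx'\in B\cap X^-$. One of $\ell_1,\ell_2$
differs by at least $2\gamma$ at these two points, so
$\norm{\bx_V-\bx'_V}_2\ge2\gamma$. On the other hand,
\[
|\bp\cdot(\bx-\bx')|
\le\frac{|\bw\cdot(\bx-\bx')|+2\norm{\bw_W}_2}{\norm{\bw_V}_2}
\le\frac{\gamma+\gamma/4}{7/8}<\frac{3\gamma}2 .
\]
By the Pythagorean theorem, $|s(\bx)-s(\bx')|\ge\gamma$.

The set $B\cap X^+$ is convex, so its image under $s$ is an interval, with
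endpoints $s_0\le s_1$ in $[-1,1]$. We have just shown that every point of
$B\cap X^-$ has $s\le s_0-\gamma$ or $s\ge s_1+\gamma$. Thus $(s-s_0)(s_1-s)$
is nonnegative on $B\cap X^+$ and at most $-\gamma^2$ on $B\cap X^-$. Adding
$\gamma^2/2$ gives the required polynomial. Its matrix is
\[
Q=\begin{pmatrix}\bp'\\-s_0\end{pmatrix}\begin{pmatrix}-\bp'\\ s_1\end{pmatrix}^{\!\top}
+\frac{\gamma^2}2\,\be_{d+1}\be_{d+1}^\top,
\qquad\text{and}\qquad \norm{Q}_F\le2+\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perceptron}]
Fix one such $\bw$ in the list. Let $\Theta$ be the vector whose block
$(\bw,i)$ is the matrix given by Lemma~\ref{lem:band} for $B_{\bw,i}$, for each
$i\in J$, and whose other blocks are zero. Every example then satisfies
$y\,\Theta\cdot\Phi(\bx)\ge\gamma^2/2$. Moreover,
$\norm{\Theta}_2^2\le9|J|\le45/\gamma$ and
$\norm{\Phi(\bx)}_2^2=|\cO|\,\norm{\bar\bx}_2^4\le4|\cO|$. By the Perceptron
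bound (Fact~\ref{fact:perceptron}), the number of mistakes is at most
$4|\cO|\cdot(45/\gamma)\cdot(4/\gamma^4)$.
\end{proof}

\section{Conclusion}

Efficient learning under factorizable distributions follows from a scalar
moment inequality, one eigenvalue separation argument, and the Perceptron
mistake bound. Independence enters only through Lemma~\ref{lem:block}, which
concerns class-conditional moments of degree at most three. To our knowledge,
it remains open whether a margin alone suffices for polynomial-time learning.

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following three standard facts.

\begin{fact}[Weyl's Inequality; see~{\cite[Section~8.1]{GV13}}]\label{fact:weyl}
If $M$ and $M'$ are real symmetric $d\times d$ matrices, then for each $i$
their $i$-th largest eigenvalues differ by at most $\norm{M-M'}_2$.
\end{fact}

The Perceptron algorithm keeps a weight vector $\omega$, initially zero. Given
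a feature vector $\phi$, it predicts $\sign(\omega\cdot\phi)$, where
$\sign(0)=+1$. If the prediction differs from the label $y$, it adds $y\phi$ to
$\omega$.

\begin{fact}[Perceptron Mistake Bound~\cite{Nov62}]\label{fact:perceptron}
Suppose that all examples satisfy $\norm{\phi}_2\le r$ and
$y\,\Theta\cdot\phi\ge\rho>0$ for a fixed vector $\Theta$. Then the Perceptron
algorithm makes at most $r^2\norm{\Theta}_2^2/\rho^2$ mistakes.
\end{fact}

\begin{fact}[Hoeffding and Chernoff Bounds]\label{fact:tail}
The average of $N$ i.i.d.\ variables in $[-1,1]$ deviates from its mean by more
than $\zeta$ with probability at most $2e^{-N\zeta^2/2}$. A binomial variable
with mean $\nu$ is less than $\nu/2$ with probability at most $e^{-\nu/8}$.
\end{fact}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The complete learner is Algorithm~\ref{alg:main}. Its last step is the usual
conversion of a mistake bound into a PAC guarantee~\cite{Ang88}. For a
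sufficiently large absolute constant $C$, set
\[
N=\Bigl\lceil\frac{Cd^5}{\gamma^{8}}\ln\frac d\delta\Bigr\rceil,\qquad
k=\Bigl\lceil\log_2\frac4\delta\Bigr\rceil,\qquad
K=\Bigl\lfloor\frac{720\,kd}{\gamma^5}\Bigr\rfloor+1,\qquad
L=\Bigl\lceil\frac1\eps\ln\frac{4K}\delta\Bigr\rceil .
\]

\begin{algorithm}[h]
\caption{The complete learner}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\lceil2N/\eps\rceil$ examples. If some label occurs fewer than $N$
times, return the constant hypothesis equal to the other label.
\State Define $\widehat M(\cdot)$ as in~\eqref{eq:M}, replacing $D^+$ and $D^-$
throughout by the empirical distributions of the first $N$ examples of each
label.
\State Draw $k$ independent vectors $\bg\sim N(0,I_{d+2})$. For each one,
compute an orthonormal eigenbasis of $\widehat M(\bg)$. Let $\cO$ be the list
of all $kd$ basis vectors.
\State Run the Perceptron algorithm with the features~\eqref{eq:Phi} on fresh
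examples. Return the current hypothesis as soon as it has classified $L$
consecutive examples correctly. If $K$ mistakes occur first, return an
arbitrary constant.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that each step contributes at most $\delta/4$ to the failure
probability.

\emph{Step 1.} A label of probability greater than $\eps$ has expected count at
least $2N$. By Fact~\ref{fact:tail}, this step returns a constant of error
greater than $\eps$ with probability at most $2e^{-N/4}\le\delta/4$. For the
remaining steps, condition on a sequence of labels for which the algorithm
continues. Both labels then have positive probability, and Step~2 uses $N$
independent samples from each of $D^+$ and $D^-$.

\emph{Step 2.} Let $\eta=2^{-13}\gamma^4/d$ and $\zeta=c_0\eta d^{-3/2}$, where
$c_0$ is a small absolute constant. There are $O(d^3)$ monomials in $\bx$ of
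degree at most three, and each takes values in $[-1,1]$. By
Fact~\ref{fact:tail} and the choice of $N$, except with probability $\delta/4$,
all their empirical means in both classes are within $\zeta$ of the true means.
Each entry of $M(\be_j)$, for $j\le d+2$, is a polynomial in these means whose
degree, number of terms and coefficients are bounded by absolute constants.
Every entry is therefore estimated to within $O(\zeta)$. For small enough
$c_0$, this gives
\[
\E_{\bg}\norm{\widehat M(\bg)-M(\bg)}_F^2
=\sum_{j=1}^{d+2}\norm{\widehat M(\be_j)-M(\be_j)}_F^2
=O(d^3\zeta^2)\le\eta^2/36 .
\]

\emph{Step 3.} Fix a sample for which the last bound holds. By Markov's
inequality, each $\bg$ satisfies $\norm{\widehat M(\bg)-M(\bg)}_2\le\eta/2$
with probability at least $8/9$. By Theorem~\ref{thm:direction}, each $\bg$
therefore contributes a vector $\bw$ with $\norm{\bw_W}_2\le\gamma/8$ with
probability at least $5/8-1/9>1/2$. The list $\cO$ contains such a vector
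except with probability $2^{-k}\le\delta/4$.

\emph{Step 4.} If $\cO$ contains such a vector, then by
Theorem~\ref{thm:perceptron} almost surely fewer than $K$ mistakes occur. Hence
at most $K$ hypotheses are tried, and one of them is returned after $L$ correct
predictions. Each hypothesis is tested on examples drawn after it was formed.
So a hypothesis of error greater than $\eps$ is returned with probability at
most $K(1-\eps)^L\le\delta/4$.

Finally, the algorithm draws at most
$\lceil2N/\eps\rceil+KL=O(d^5\gamma^{-8}\eps^{-1}\log^2(d/\delta))$ examples.
It computes $O(d^3)$ empirical moments and $k$ eigendecompositions of
$d\times d$ matrices. The Perceptron algorithm and its final hypothesis work
with explicit feature vectors of dimension $O(kd^3/\gamma)$. The running time
and the evaluation time are therefore polynomial.
\end{proof}

\paragraph{Remark}
As in~\cite{DMRT25}, we count operations on real numbers. Exact eigenvectors
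are not needed, because Step~3 uses only half of the error $\eta$ allowed by
Theorem~\ref{thm:direction}. To be explicit, discard any $\bg$ with
$\norm{\bg}_2^2>100(d+2)$; the success probability of each draw is still at
least $5/8-1/9-1/100>1/2$. For the other draws, the classical Jacobi
method~\cite[Section~8.5]{GV13} finds in $\poly(d,\log(1/\eta))$ operations an
orthonormal basis in which the off-diagonal part of $\widehat M(\bg)$ has norm
at most $\eta/2$. This is an exact eigenbasis of a symmetric matrix within
$\eta/2$ of $\widehat M(\bg)$, so Theorem~\ref{thm:direction} applies to it.

\end{document}
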